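\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\bf A Short Proof of the Optimal MMS Factor\\ for Online Chores with Upgrade Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible chores arrive one at a time and must be divided among $n\ge2$ agents with additive costs. Under \emph{upgrade recourse}, a chore may be taken from an agent only if she gets, in its place, a separate chore that costs her no more. Huang and Teh recently proved that the best approximation of the maximin share (MMS) for deterministic algorithms without predictions is exactly $2-1/n$, even if every agent's costs are positive and strictly increasing in arrival order. We give a shorter, self-contained proof of this theorem. Our lower bound keeps their outline but replaces both of its cost constructions. Up to a small perturbation, $n-1$ agents share a cost function given by one formula, and the remaining agent sees at most three different costs. Her chores form the classical tight example for list scheduling with some jobs merged, so the factor $2-1/n$ can be read off from two explicit partitions.
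\end{abstract}

\section{Introduction}
Consider a translation office in which documents come in throughout the day, and each must be put in some translator's queue at once. A contract that is routine for one translator may be slow work for another, and nobody knows how many documents are still to come. The office can reshuffle the queues as it learns more, but the staff will accept this only if a document taken from a queue is replaced by one that is no harder for the same translator.

\citet{huang2026chores} formalized this rule as \emph{upgrade recourse} for chores. They measure fairness by the maximin share (MMS)~\citep{budish2011,aziz2017}, which is the cost to an agent of the worst part in her most balanced division of the chores into $n$ parts. When assignments are final, no deterministic algorithm can keep every agent within a factor less than $n$ of this share~\citep{song2025,seddighin2025}. Huang and Teh showed that upgrade recourse lowers the optimal factor to exactly $2-1/n$.

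Their algorithm is a form of round robin and is easy to analyze. The difficulty lies in the lower bound, where $2-1/n$ emerges from a recursively defined sequence of costs, a geometric estimate, and Bernoulli's inequality. Yet the same number has a very simple source in scheduling. If $n(n-1)$ unit jobs are spread evenly over $n$ machines and a job of size $n$ follows, then some machine has load $2n-1$, although load $n$ is achievable. This is the standard tight example for list scheduling~\citep{graham1966}. It does not apply directly, because an algorithm need not spread the unit jobs evenly. This suggests the question behind our paper: \emph{Can every algorithm be led into this one example?}

\subsection{Our Results}
We show that it can, once some of the unit jobs are merged into larger ones. This gives a short proof of the theorem of \citet{huang2026chores}, which concerns additive costs and deterministic algorithms without predictions.

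Section~\ref{sec:upper} recalls, with proof, that round robin has upgrade recourse and maintains both $(2-1/n)$-MMS and envy-freeness up to one chore (EF1). We claim no novelty for this part.

Section~\ref{sec:lower} contains our contribution, the proof that no smaller factor is possible for any $n\ge2$ (Theorem~\ref{thm:main}). As in the original theorem, the algorithm may use numerical costs and need not maintain EF1, and all costs are positive and strictly increasing in arrival order. In addition, our instances use only two cost functions.

\paragraph{Comparison with the earlier proof.}
The outline is due to Huang and Teh. They force agent~$1$ to take one of any $n$ consecutive chores, give her a long sequence of nearly equal small chores, interrupt it after the longest wait that recurs infinitely often, and append large chores, each of which determines her MMS on arrival. Table~\ref{tab:comparison} shows what we change. The main simplification is that the appended chores need only two costs. They are chosen so that the length of the wait cancels from the final ratio, which leaves no recurrence to solve and no tradeoff to estimate.

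\begin{table}[t]
\caption{The two lower-bound proofs. The sequence of small chores is interrupted after $M$ arrivals, of which agent~$1$ has missed the last $g-1$, and $a=\lceil M/(g(n-1))\rceil$. Our costs are shown before the perturbation that makes them strictly increasing.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}l Y Y@{}}
\toprule
Step & \citet{huang2026chores} & This paper \\
\midrule
Costs of agents $2,\dots,n$ & Each agent switches between two rules according to her own last $n-1$ rounds. & All have cost $(2n)^k$, where agent~$1$ holds $k$ chores. \\
\addlinespace
Appended costs & $p_j=\lceil(M+\sum_{h<j}p_h)/(n-1)\rceil$, analyzed by two inductions. & $(n-1)a$, repeated $n-g$ times, and then $na$. \\
\addlinespace
Limiting ratio & $1+\frac{n-1}{g}(1-\frac1n)^{n-g}$, then Bernoulli's inequality. & $1+\frac{n-1}{n}$, for every $g$. \\
\bottomrule
\end{tabularx}
\end{table}

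\subsection{Related Work}
Upgrade recourse was introduced for goods by \citet{huang2026goods}. They implement picking sequences online using a monotonicity argument of \citet{chakraborty2021}, which we repeat in Section~\ref{sec:upper}. They also observe that nothing can be reassigned when all agents strictly prefer earlier items, which is the first step of both lower-bound proofs for chores. The proof of \citet[Theorem~4.1]{huang2026chores} is the only earlier proof of that lower bound known to us. The same paper uses the list-scheduling example directly for algorithms that see only rankings or that maintain EF1. Its results on predictions, envy-freeness up to any chore, and bundle-level upgrades are outside our scope.

For irrevocable assignments of chores, \citet{zhou2023} proved a lower bound of $2$, which \citet{song2025} and \citet{seddighin2025} raised to $n$. These constructions raise costs sharply to make earlier chores negligible. In particular, Seddighin and Seddighin restart their construction for the other agents at a larger scale whenever a designated agent receives a chore, and our costs for agents $2,\dots,n$ are a closed-form version of such a restart. The bounds for irrevocable assignments do not imply the one proved here, because their instances let costs decrease over time, which leaves room for upgrades.

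Offline, round robin is EF1 for chores~\citep{aziz2022}, and EF1 implies $(2-1/n)$-MMS~\citep{sun2023}. Section~\ref{sec:upper} includes both arguments.

\section{Model and Upgrade Recourse}
\label{sec:model}
We use the model and notation of \citet{huang2026chores}. Chores $d_1,d_2,\dots$ arrive in this order, and $D^{(t)}$ is the set of the first $t$. Each agent $i\in\{1,\dots,n\}$, where $n\ge2$, has a nonnegative additive cost function $c_i$. When $d_t$ arrives, the algorithm learns the numbers $c_i(d_t)$ and outputs a partition $(A_1^{(t)},\dots,A_n^{(t)})$ of $D^{(t)}$.

Algorithms are deterministic and \emph{prediction-free}: they know neither future costs nor the number of chores. The input may therefore end at any time, so a guarantee must hold after every arrival. It also follows that a hard instance may be built adaptively, by simulating the algorithm. When the time is clear, we write $D$ and $A_i$ for $D^{(t)}$ and $A_i^{(t)}$.

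\subsection{Fairness}
The \emph{maximin share} $\MMS_i(D)$ is the minimum of $\max_j c_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $D$, with empty parts allowed. It is at least $c_i(D)/n$ and at least the cost to $i$ of any single chore in $D$. An allocation is \emph{$\alpha$-MMS} if $c_i(A_i)\le\alpha\MMS_i(D)$ for each agent $i$. It is \emph{EF1} if, whenever $i\ne j$ and $A_i\neq\varnothing$, there is a chore $x\in A_i$ with $c_i(A_i\setminus\{x\})\le c_i(A_j)$.

\subsection{Upgrade Recourse}
\begin{definition}[\citealp{huang2026chores}]
\label{def:upgrade}
An algorithm has \emph{upgrade recourse} if, at each time $t$, each agent $i$ has an injection $\phi_i:A_i^{(t-1)}\to A_i^{(t)}$ satisfying $c_i(\phi_i(d))\le c_i(d)$ for all $d\in A_i^{(t-1)}$.
\end{definition}

\section{Maintaining Fairness by Round Robin}
\label{sec:upper}
After each arrival, \emph{round robin} divides all chores seen so far from scratch. The agents take turns in the order $1,\dots,n,1,\dots,n,\dots$, and each takes her cheapest remaining chore, breaking ties in favor of the earliest arrival. This is the allocation that Huang and Teh maintain by their insertion procedure.

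\begin{theorem}[\citealp{huang2026chores}]
\label{thm:upper}
For additive costs, round robin has upgrade recourse, and its allocation after every arrival is EF1 and $(2-1/n)$-MMS.
\end{theorem}
\begin{proof}
Compare the runs on $D^{(t-1)}$ and $D^{(t)}$. For $s\le t-1$, let $R_s$ and $R_s'$ be the respective sets of chores left before turn $s$, and let $x_s$ and $x_s'$ be the picks at that turn. Clearly $R_1\subseteq R_1'$. If $R_s\subseteq R_s'$, then either $x_s'\notin R_s$ or $x_s'=x_s$, and in both cases $R_s\setminus\{x_s\}\subseteq R_s'\setminus\{x_s'\}$. By induction, $x_s$ is always available when $x_s'$ is picked, so the map $x_s\mapsto x_s'$ provides the injections of Definition~\ref{def:upgrade}.

Now let $x$ be the last pick of an agent $i$ with $A_i\ne\varnothing$. Between any earlier pick of hers and her next turn, each agent $j\ne i$ picks a chore that costs $i$ at least as much as that earlier pick. Hence $c_i(A_i\setminus\{x\})\le c_i(A_j)$, which is EF1. Summing over $j\ne i$ and adding $c_i(A_i\setminus\{x\})$ to both sides gives $n\,c_i(A_i\setminus\{x\})\le c_i(D)-c_i(x)$. Therefore
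\[
 c_i(A_i)\le\frac{c_i(D)}n+\Bigl(1-\frac1n\Bigr)c_i(x)\le\Bigl(2-\frac1n\Bigr)\MMS_i(D).\qedhere
\]
\end{proof}

\section{Limits Without Predictions}
\label{sec:lower}
\begin{theorem}
\label{thm:main}
For $n\ge2$ agents with additive costs, the smallest MMS factor that a deterministic prediction-free algorithm with upgrade recourse can guarantee is $2-1/n$. No smaller factor is possible even if each agent's costs are strictly positive and strictly increasing in arrival order, and agents $2,\dots,n$ have the same cost function.
\end{theorem}

Think of the list-scheduling example as $n$ equal columns of unit chores, followed by one large chore. If agent~$1$ takes one of every $g$ unit chores, then her bundle is already as costly as a full column when only $g$ columns have arrived. We present each of the other $n-g$ columns as a single chore. She cannot afford any of these, so they prolong her wait until she has to take the large chore.

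\begin{proof}
Theorem~\ref{thm:upper} attains the factor. Suppose that some algorithm guarantees a factor $\alpha<2-1/n$ on the restricted instances, and fix $\eps>0$ with $\beta:=(1+\eps)\alpha<2-1/n$.

\paragraph{Removing recourse.}
We will construct positive nondecreasing costs $c_i$ and report $(1+\eps-\eps/t)\,c_i(d_t)$ to the algorithm as the cost of $d_t$. The reported costs increase strictly and lie between $c_i$ and $(1+\eps)c_i$, so every allocation of the algorithm is $\beta$-MMS for the costs $c_i$. Moreover, the injections $\phi_i$ at time $t$ combine into one injection $D^{(t-1)}\to D^{(t)}$ that never sends a chore to a later one. Such an injection fixes $d_1$, then $d_2$, and so on. Thus no chore ever changes owner.

\paragraph{Forcing chores on agent 1.}
Throughout, let a chore cost $(2n)^k$ to each of agents $2,\dots,n$, where $k$ is the number of chores that agent~$1$ holds just before it arrives. We claim that, whatever positive nondecreasing costs we choose for agent~$1$,
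\begin{equation}
\label{eq:window}
 \text{agent~$1$ receives at least one of any $n$ consecutive chores.}\tag{$*$}
\end{equation}
Otherwise, stop when \eqref{eq:window} first fails, and suppose that agent~$1$ then holds $k$ chores. Some agent $i\ge2$ holds two of the last $n$ chores, so $c_i(A_i)\ge2(2n)^k$. The chores of any one cost to $i$ are consecutive, and only the last of them can belong to agent~$1$. As \eqref{eq:window} has not failed before, there are at most $n$ chores of each cost. Placing chores of equal cost in different bundles gives
\[
 \MMS_i(D)\le\sum_{j=0}^k(2n)^j<\frac{(2n)^k}{1-1/(2n)}\le\frac{c_i(A_i)}{2-1/n},
\]
which contradicts $\beta$-MMS.

\paragraph{The unit chores.}
Run the algorithm on an infinite sequence of chores that each cost $1$ to agent~$1$. Let $g$ be the least positive integer such that, from some time on, she receives at least one of any $g$ consecutive chores. By \eqref{eq:window}, $g\le n$. For some constant $C$ and all $M$, she receives at least $M/g-C$ of the first $M$ chores. By the minimality of $g$, there are arbitrarily large $M$ for which she receives none of the last $g-1$ of them (for $g=1$, every $M$ qualifies).

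\paragraph{The large chores.}
Keep the first $M$ chores for such an $M$, and put $a=\lceil M/(g(n-1))\rceil$. Continue with
\[
 n-g\text{ chores of cost }(n-1)a,\quad\text{followed by one chore of cost }na,
\]
where the costs are those of agent~$1$. Together with the last $g-1$ unit chores, these form $n$ consecutive chores, so by \eqref{eq:window} she receives one of the large chores. Stop as soon as she does, and let $p$ be its cost to her.

We check that $\MMS_1(D)\le p$; see Figure~\ref{fig:partitions}. Divide the $M$ unit chores into $g$ bundles of at most $(n-1)a$ chores, and place the chores of cost $(n-1)a$ separately in the other $n-g$ bundles. If $p=(n-1)a$, this is the required partition. If $p=na$, empty one bundle of unit chores by moving at most $a$ of them to each of the other $n-1$ bundles, and put the last chore in the emptied bundle. Every bundle then costs at most $na$.

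Agent~$1$ holds the chore of cost $p\le na$ as well as at least $M/g-C$ unit chores, so
\[
 \beta\ \ge\ \frac{c_1(A_1)}{p}\ \ge\ 1+\frac{M/g-C}{na}.
\]
As $M\to\infty$, we have $a\to\infty$ and $M/(ga)\to n-1$. The right-hand side thus tends to $2-1/n>\beta$, a contradiction.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.55cm,font=\small]
\foreach \x in {0,1}{\draw[fill=gray!30] (\x,0) rectangle +(0.9,3);}
\foreach \x in {2,3}{\draw (\x,0) rectangle +(0.9,3); \node at (\x+0.45,1.5) {$3a$};}
\draw[dashed] (0,1)--(0.9,1) (0,2)--(0.9,2);
\foreach \y in {0.5,1.5,2.5}{\node at (0.45,\y) {$a$};}
\draw[->,thick] (4.4,1.5)--(5.5,1.5);
\begin{scope}[shift={(6,0)}]
 \draw (0,0) rectangle +(0.9,4); \node at (0.45,2) {$4a$};
 \draw[fill=gray!30] (1,0) rectangle +(0.9,3);
 \foreach \x in {2,3}{\draw (\x,0) rectangle +(0.9,3); \node at (\x+0.45,1.5) {$3a$};}
 \foreach \x in {1,2,3}{\draw[fill=gray!30] (\x,3) rectangle +(0.9,1); \node at (\x+0.45,3.5) {$a$};}
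\end{scope}
\end{tikzpicture}
\caption{Agent~$1$'s partitions before and after the last chore, for $n=4$ and $g=2$. Gray regions consist of unit chores, and each white box is a single chore. The unit chores that she holds cost her at least $3a-O(1)$.}
\label{fig:partitions}
\end{figure}

\section{Conclusion}
For deterministic prediction-free algorithms with upgrade recourse, the optimality of $2-1/n$ comes down to the tight example for list scheduling. A single geometric cost function for the other agents forces that example on agent~$1$, and merging its missing columns accounts for any extra chores that the algorithm gave her early on. The first step of the proof needs a separate replacement for each chore. Our argument therefore does not settle the optimal factor under the weaker bundle-level upgrades, which \citet{huang2026chores} leave open for $n\ge4$.

\section*{Declaration of Generative AI Use}
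This paper, including the proof in Section~\ref{sec:lower}, was written by an AI system.

\end{document}
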